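# Sharp Sparsity Thresholds in Large Global Matrix Autoregressions with Generic Dynamics and an Undirected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIGMAR model of Wu, Yang, Xu and Feng describes $k$ variables in $n$ countries through a contemporaneous network effect $C$ and a lag coefficient $B\otimes A+S$, with $S$ sparse. Their likelihood estimator of $C$ ignores the form of the lag coefficient. We determine how much that form can improve the rate when the network is undirected. We assume Gaussian noise, a compact stationary parameter set, and a symmetric weight matrix with distinct nonzero eigenvalues. We seek rates that hold for almost every $(A,B)$, uniformly over $C$ and over all $S$ with at most $d$ nonzero entries per ordered pair of countries.

When $C$ has real eigenvalues and $k,n\ge3$, the unrestricted likelihood estimator has worst-case rate $T^{-1/(2k)}$, even if $S=0$. For $k\ge13$ and $n\ge5k$, the best rate on this class is $T^{-1/2}$ if $d\le3$ and $T^{-1/(2k)}$ if $d\ge4$. Without the eigenvalue restriction, and for $k\ge5$ and $n\ge5k$, the rate $T^{-1/2}$ is attainable if $d\le1$, while consistency is impossible if $d\ge2$.

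## 1 Introduction

Economic indicators observed in many countries form a matrix-valued time series. The matrix autoregression of Chen, Xiao and Yang (2021) models its dynamics by a Kronecker product $B\otimes A$. Wu, Yang, Xu and Feng (2025) add two terms. A contemporaneous term carries the effect $C$ of a known network $W$, and a sparse matrix $S$ records exceptions to the Kronecker pattern. They call the result the sparsity-induced global matrix autoregressive (SIGMAR) model.

Their quasi-maximum likelihood estimator (QMLE) leaves the lag coefficient unrestricted, and the decomposition $B\otimes A+S$ is recovered afterwards. They state root-$T$ asymptotics and suggest that using the decomposition during estimation may improve efficiency. This paper asks how large the improvement can be, and how many exceptions it can survive.

For undirected networks, the improvement can be a power of $T$, and it ends abruptly. Let $d$ bound the number of nonzero entries of $S$ for each ordered pair of countries. Assume Gaussian noise, a compact stationary parameter set, and a symmetric $W$ with distinct nonzero eigenvalues. For $n\ge5k$, the table gives the best rates that hold for almost every $(A,B)$, in the worst case over $(C,S)$.

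| | $d\le1$ | $d=2,3$ | $d\ge4$ |
|---|---|---|---|
| Best estimator, arbitrary eigenvalues of $C$ ($k\ge5$) | $T^{-1/2}$ | inconsistent | inconsistent |
| Best estimator, real eigenvalues ($k\ge13$) | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/(2k)}$ |
| Unrestricted QMLE, real eigenvalues ($k\ge3$) | $T^{-1/(2k)}$ | $T^{-1/(2k)}$ | $T^{-1/(2k)}$ |

The thresholds do not grow with $k$, although each pair of countries has $k^2$ coefficients. The lower bounds hold for all $k,n\ge3$, on a set of $(A,B)$ of positive measure. With five variables and four exceptions per pair, no estimator improves on $T^{-1/10}$.

Identification in multivariate spatial autoregressions has been studied by Kelejian and Prucha (2004) and Yang and Lee (2017). Nishii, Ohta and Tanaka (2026) give sufficient conditions based on an instrument rank condition and on linear independence of $I,W,W^\top,W^\top W$. The latter excludes undirected networks. Martellosio (2020) studies identification failures for a scalar network effect. In SIGMAR the instruments are lagged observations, and $S$ violates their exclusion restrictions at unknown positions. This resembles the invalid-instrument problem of Kang, Zhang, Cai and Small (2016). Here, however, the violations also determine the strength of the instruments.

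Slow rates under singular information are known from Rotnitzky, Cox, Bottai and Robins (2000). Heinrich and Kahn (2018) show, for mixtures, that uniform rates require an analysis separate from pointwise ones. Our uniform rate rests on a stability bound for the factorization $(zI-C)^\top(zI-C)$. Existence and classification of such factorizations are treated by Gohberg, Lancaster and Rodman (1982), Hanselka and Sinn (2019), and Gift and Woerdeman (2023). Ephremidze, Shargorodsky and Spitkovsky (2020) give general continuity estimates for spectral factors. We obtain the exact Hölder exponent $1/k$ for real matrices with real eigenvalues.

The threshold four comes from Valiant's (1977) count of the entries needed to lower the rank of a generic matrix. Chandrasekaran, Sanghavi, Parrilo and Willsky (2011) connected this notion of rigidity with low-rank plus sparse decomposition.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 concludes. Proofs are collected in the appendix.

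**Notations:** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_p$ for a coordinate vector. For a $kn\times kn$ matrix $S$, the $k\times k$ block of the country pair $(i,j)$ is $S_{ij}$. For a $k\times k$ matrix $A$, the $b$-th column is $A_b$. Positive constants $c$ and $K$ may change between lines, and depend only on $(k,n,W)$ unless indicated.

## 2 The SIGMAR model on an undirected network

### 2.1 Review of the model

Let $x_t\in\mathbb R^{kn}$ be the vectorized observation at time $t$. The model is

$$Gx_t=\Phi x_{t-1}+\varepsilon_t,\qquad G=I-W\otimes C,\qquad \Phi=B\otimes A+S,\tag{1}$$

where $A,C$ are $k\times k$, $B,W$ are $n\times n$, and $\operatorname{Cov}(\varepsilon_t)=\sigma^2I$. Its reduced form is a vector autoregression with transition matrix and innovation precision

$$\Pi=G^{-1}\Phi,\qquad \Omega=\sigma^{-2}G^\top G.$$

For two parameters $\theta=(A,B,S,C,\sigma^2)$ and $\theta'$, put

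$$\varrho(\theta,\theta')=\|\Pi-\Pi'\|+\|\Omega-\Omega'\|.$$

### 2.2 Undirected networks

If $W=W^\top$, then

$$\Omega=\sigma^{-2}\left\{I-W\otimes(C+C^\top)+W^2\otimes C^\top C\right\}.\tag{2}$$

The innovations therefore separate $C$ from $C'$ only through

$$\delta(C,C')=\|C+C^\top-C'-C'^\top\|+\|C^\top C-C'^\top C'\|.$$

For example, $\delta(C,-C)=0$ whenever $C$ is skew-symmetric.

The assumptions of Wu et al. permit symmetric $W$. Their identification proof recovers $C$ from the matrices $W_{ij}C+W_{ji}C^\top$, and this step requires the additional hypothesis $W\ne W^\top$. A row-normalized trade matrix, as in their application, will usually meet it. On an undirected network, any further information about $C$ must come from the form of $\Phi$.

## 3 Quasi-maximum likelihood estimation

For $0\le d\le k^2$, let $\Theta_d$ be the compact set of parameters with

$$\|A\|\le1,\qquad\|B\|\le1,\qquad\|C\|\le\tfrac12,\qquad\|\Pi\|\le\tfrac12,\qquad\tfrac12\le\sigma^2\le2,$$

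such that every block $S_{ij}$ has at most $d$ nonzero entries. The number $d$ is one of the two sparsity counts in the recovery condition of Wu et al.

Given $x_0,\dots,x_T$, let $\hat\theta_d$ be any measurable minimizer over $\Theta_d$ of

$$\ell_T(\theta)=-\log\det\Omega+\frac1T\sum_{t=1}^T(x_t-\Pi x_{t-1})^\top\Omega\,(x_t-\Pi x_{t-1}).\tag{3}$$

Write $\hat C_d$ for its network component. The choice $d=k^2$ imposes no structure on $\Phi$. Thus $\hat C_{k^2}$ is the QMLE of Wu et al. on our parameter set.

We consider two classes of network effects:

$$\mathcal C_{\rm all}=\{C:\|C\|\le\tfrac12\},\qquad \mathcal C_{\rm real}=\{C\in\mathcal C_{\rm all}:\text{all eigenvalues of }C\text{ are real}\}.$$

The second class includes the symmetric and triangular members of the first, and it has nonempty interior. For an estimator $\hat C$ and a class $\mathcal C$, define

$$R_T(\hat C;A,B,d,\mathcal C)=\sup\left\{\mathbb E_\theta\|\hat C-C\|:\ \theta=(A,B,S,C,\sigma^2)\in\Theta_d,\ C\in\mathcal C\right\},$$

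with an empty supremum equal to zero.

A rate $r_T$ is *attainable* for $(d,\mathcal C)$ if a single estimator, not depending on $(A,B)$, has $R_T=O(r_T)$ for Lebesgue-almost every $(A,B)$. Discarding a null set removes degenerate cases such as $A=0$.

## 4 Theoretical analysis

The following assumptions are in force throughout, and $k,n\ge3$ are fixed.

**Assumption 1.** The known matrix $W$ is symmetric, has zero diagonal, satisfies $\|W\|\le1$, and has $n$ distinct nonzero eigenvalues.

Almost every symmetric zero-diagonal matrix in the unit ball satisfies both Assumption 1 and the network assumption of Wu et al.

**Assumption 2.** The errors are independent $N(0,\sigma^2I)$ vectors, and the process is stationary.

Gaussian errors are allowed by Wu et al., so our lower bounds also apply to their larger class of error laws.

Call $(A,B)$ *generic* if its $k^2+n^2$ entries are algebraically independent over the field $\mathbb Q(W)$ generated by the entries of $W$. This field is countable, so almost every pair is generic.

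**Theorem 1 (upper bounds).**

(i) For every $d$ and every $(A,B)$,

$$R_T(\hat C_d;A,B,d,\mathcal C_{\rm real})\le KT^{-1/(2k)}.$$

(ii) Let $(A,B)$ be generic, $n\ge5k$ and $k\ge4d+1$. Suppose that either $d\le1$ and $\mathcal C=\mathcal C_{\rm all}$, or $d\le3$ and $\mathcal C=\mathcal C_{\rm real}$. Then, with a constant that also depends on $(A,B)$,

$$R_T(\hat C_d;A,B,d,\mathcal C)\le K_{A,B}\,T^{-1/2}.$$

The next theorem shows that one further exception per pair of countries destroys each conclusion of part (ii).

**Theorem 2 (lower bounds).** Let $\|A\|,\|B\|\le1$, and let $\hat C$ be any estimator.

(i) There is an almost everywhere defined involution $A\mapsto A'$, preserving Lebesgue measure and singular values, with the following property. If $d\ge2$ and $\|A\|_F\|W^{-1}B\|\le1/12$, then for every $T$,

$$R_T(\hat C;A,B,d,\mathcal C_{\rm all})+R_T(\hat C;A',B,d,\mathcal C_{\rm all})\ge\tfrac23.$$

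(ii) If $d\ge4$ and $\|A\|_F\|B\|\le1/12$, then for every $T$,

$$R_T(\hat C;A,B,d,\mathcal C_{\rm real})\ge cT^{-1/(2k)}.$$

This remains true if $A$, $B$, $S$ and $\sigma^2$ are revealed to the estimator.

The unrestricted QMLE has the slow rate even when the lag coefficient is an exact Kronecker product.

**Theorem 3 (the unrestricted QMLE).** If $\|A\|,\|B\|\le1$ and $\|A\|\|B\|\le1/4$, then for all large $T$,

$$R_T(\hat C_{k^2};A,B,0,\mathcal C_{\rm real})\ge cT^{-1/(2k)}.$$

**Corollary 1.** Let $n\ge5k$.

(i) If $k\ge5$, the best attainable rate on $\mathcal C_{\rm all}$ is $T^{-1/2}$ for $d\le1$. No rate tending to zero is attainable for $d\ge2$.

(ii) If $k\ge13$, the best attainable rate on $\mathcal C_{\rm real}$ is $T^{-1/2}$ for $d\le3$ and $T^{-1/(2k)}$ for $d\ge4$.

Theorem 1 follows from two deterministic inequalities.

**Proposition 1.** If $C\in\mathcal C_{\rm real}$ and $C'\in\mathcal C_{\rm all}$, then

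$$\|C-C'\|\le K\,\delta(C,C')^{1/k},$$

where $K$ depends only on $k$. The exponent cannot be increased, even if both matrices have real eigenvalues.

For $k=3$, sharpness can be checked directly. The two matrices

$$\frac13\begin{pmatrix}0&\mp r&0\\ \pm r&0&r^2\\0&1&0\end{pmatrix}$$

are nilpotent and lie at distance $2r/3$, while $\delta=2r^3/9$.

**Proposition 2.** Under the conditions of Theorem 1(ii),

$$\|C-C'\|\le K_{A,B}\,\varrho(\theta,\theta')$$

for every $\theta=(A,B,S,C,\sigma^2)\in\Theta_d$ with $C\in\mathcal C$ and every $\theta'\in\Theta_d$.

Only the true Kronecker factors are assumed generic. The sparse matrices may depend on them, and the factors of $\theta'$ are arbitrary.

**Remark 1.** Theorem 2(ii) is not caused by the usual ambiguity between low-rank and sparse components, since its two hypotheses share the same $(A,B,S)$. The exceptions cancel the lagged signal in a plane of variables, and the two network effects differ only in that plane.

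**Remark 2.** Slight asymmetry does not remove the difficulty in finite samples. For any $W$ with $\|W\|\le1$ and $\eta=\|W-W^\top\|$, the proof of Theorem 2(ii) gives the lower bound $c\min\{T^{-1/(2k)},(\eta\sqrt T)^{-1}\}$.

## 5 Conclusion

Under Assumptions 1 and 2, for generic Kronecker factors and in the dimensions of Corollary 1, the lag structure restores root-$T$ estimation of the network effect. It tolerates one exception per pair of countries in general, and three when the effect has real eigenvalues. Neither number can be raised by any procedure, including the bias-corrected algorithm of Wu et al.

We do not claim that the conditions $n\ge5k$ and $k\ge4d+1$ are necessary, and the exact thresholds in smaller dimensions remain open. The estimator $\hat C_d$ also searches over supports, and we have not shown that its rates can be reached in polynomial time.

## Appendix

### S1 The reduced form

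**Lemma 1.** For $\theta,\theta'\in\Theta_{k^2}$:

(a) $\delta(C,C')\le K\varrho(\theta,\theta')$;

(b) $\mathrm{KL}(P_\theta\|P_{\theta'})\le KT\varrho(\theta,\theta')^2$;

(c) if $\theta\in\Theta_d$, then $\mathbb E_\theta\,\varrho(\theta,\hat\theta_d)\le KT^{-1/2}$.

*Proof.* The matrices $I,W,W^2$ are linearly independent. By (2), the quantities $\sigma^{-2}$, $\sigma^{-2}(C+C^\top)$ and $\sigma^{-2}C^\top C$ are therefore linear functions of $\Omega$. This gives (a).

The eigenvalues of $\Omega$ and of $\Gamma_0=\operatorname{Var}(x_t)=\sum_{h\ge0}\Pi^h\Omega^{-1}(\Pi^\top)^h$ lie in a fixed compact subset of $(0,\infty)$. Hence

$$\begin{aligned}\mathbb E_\theta\{\ell_T(\theta')-\ell_T(\theta)\}={}&\operatorname{tr}(\Omega'\Omega^{-1})-\log\det(\Omega'\Omega^{-1})-kn\\&+\operatorname{tr}\{(\Pi'-\Pi)^\top\Omega'(\Pi'-\Pi)\Gamma_0\}\end{aligned}$$

lies between $c\varrho^2$ and $K\varrho^2$. It is twice the divergence contributed by one transition. The initial observation contributes $O(\varrho^2)$, because $\Gamma_0$ is Lipschitz in $(\Pi,\Omega)$. This proves (b), without using symmetry of $W$.

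Let $\hat\Gamma$ be the sample second-moment matrix of $(x_t^\top,x_{t-1}^\top)^\top$, and let $\Gamma$ be its mean. Criterion (3) is affine in $\hat\Gamma$, with a coefficient that is Lipschitz in $(\Pi,\Omega)$. Thus $\ell_T(\hat\theta_d)\le\ell_T(\theta)$ implies

$$c\,\varrho(\theta,\hat\theta_d)^2\le K\varrho(\theta,\hat\theta_d)\,\|\hat\Gamma-\Gamma\|_F.$$

The autocovariance at lag $h$ is $O(2^{-|h|})$. The Gaussian fourth-moment formula then gives $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le K/T$, which proves (c). ∎

### S2 Proof of Proposition 1

Since $\|C-C'\|\le1$, we may assume that $\delta=\delta(C,C')$ is small. Put

$$M=zI-C,\qquad M'=zI-C',\qquad F=M'^\top M'-M^\top M,$$

and let $\chi=\det M$ and $\tilde\chi=\det M'$. For $|z|\le1$ we have $\|F\|\le\delta$.

**Step 1: the characteristic polynomials are close.** On $|z|=1$ we have $\tilde\chi^2-\chi^2=O(\delta)$ and $|\chi|\ge2^{-k}$. The function $h=\tilde\chi/\chi$ is analytic on $|z|\ge1$ and equals $1$ at infinity. By the maximum principle, $|h^2-1|\le K\delta<1$ throughout this region.

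It follows that $\operatorname{Re}h$ never vanishes there, and so it is positive. Hence $|h-1|\le|h^2-1|$. A second use of the maximum principle gives

$$|\tilde\chi-\chi|\le K\delta\qquad(|z|\le1).$$

**Step 2: a bound on the real line.** Fix $z\in[-1,1]$ and set $V=M'\operatorname{adj}M$. Then

$$V^\top V=\chi^2I+Z,\qquad Z=(\operatorname{adj}M)^\top F\operatorname{adj}M.$$

Let $s_1\le\dots\le s_k\le3/2$ be the singular values of $M$, and put $q_i=\prod_{l\ne i}s_l$. In a basis of singular vectors, $|Z_{ij}|\le q_iq_j\delta$. For $(i,j)\ne(1,1)$,

$$q_iq_j\le q_1q_2=|\chi|\prod_{l\ge3}s_l\le K|\chi|.$$

The remaining entry is controlled by the trace. Expanding $\det(M^\top M+F)$ and using Step 1,

$$\operatorname{tr}Z=\operatorname{tr}\{F\operatorname{adj}(M^\top M)\}=\tilde\chi^2-\chi^2+O(\delta^2)=O(|\chi|\delta+\delta^2).$$

Therefore $\|Z\|\le K(|\chi|\delta+\delta^2)$, and $\|V\|\le|\chi|+K_1\delta$ for a constant $K_1$.

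Take real unit vectors $u,v$, and any $r>0$ with $r^k\ge K_1\delta$. The polynomial

$$g(z)=u^\top(C'-C)(\operatorname{adj}M)v=u^\top(\chi I-V)v$$

has degree at most $k-1$, and its coefficient of $z^{k-1}$ is $u^\top(C'-C)v$. On $[-1,1]$ we have $|g|\le2|\chi|+r^k$. For real $|z|>1$, the bound $\|M^{-1}\|\le2$ gives $|g|\le2|\chi|$. Consequently

$$|g|<3\,|\chi+ir^k|\quad\text{on }\mathbb R.\tag{S1}$$

**Step 3: comparison of zeros.** We use the classical argument behind Bernstein-type inequalities (see Levin, 1964). Because $\chi$ has only real zeros, every zero $\zeta$ of $\chi+ir^k$ satisfies

$$0<|\operatorname{Im}\zeta|^k\le|\chi(\zeta)|=r^k.$$

Reflect the zeros in the lower half-plane into the upper one, and let $p$ be the monic polynomial with the resulting $k$ zeros. Then $|p|=|\chi+ir^k|$ on $\mathbb R$.

By (S1), none of the monic polynomials $p+itg/3$, $0\le t\le1$, has a real zero. By continuity, all their zeros lie in the upper half-plane. At $t=1$, the sum of the imaginary parts is positive and at most $kr-u^\top(C'-C)v/3$. Hence $\|C'-C\|\le3kr$, which proves the inequality.

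Sharpness follows from the next lemma. ∎

**Lemma 2.** Let $\mathcal U\subset\mathbb R^k$ be a two-dimensional subspace. For all small $r>0$ there are $C_r,C_r'\in\mathcal C_{\rm real}$ such that $C_r'-C_r$ is skew-symmetric with range $\mathcal U$, and

$$\|C_r'-C_r\|=2r/3,\qquad\delta(C_r,C_r')\le Kr^k.$$

*Proof.* After an orthogonal change of basis, $\mathcal U=\operatorname{span}(e_1,e_2)$. Let $f(z)=z^k$ for odd $k$, and $f(z)=z^{k-2}(z-r)^2$ for even $k$. In both cases, division by $z^2+r^2$ gives

$$f(z)=(z^2+r^2)g(z)-\gamma z,\qquad|\gamma|\le2r^{k-1}.$$

Here $g$ is monic and tends to $z^{k-2}$ as $r\to0$.

Let $L$ be the companion matrix of $g$, with ones on the subdiagonal and the negated coefficients in the last column. Let $\alpha$ and $\omega$ be the first and last coordinate vectors of $\mathbb R^{k-2}$. The identity $(1,z,\dots,z^{k-3})(zI-L)=g(z)\omega^\top$ shows that $\omega^\top(zI-L)^{-1}\alpha=1/g(z)$. Define

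$$D_\pm=\begin{pmatrix}0&\mp r&0\\ \pm r&0&\gamma\omega^\top\\0&\alpha&L\end{pmatrix}.$$

Taking a Schur complement gives $\det(zI-D_\pm)=f(z)$, so both matrices have real eigenvalues. Their symmetric parts agree, and

$$\|D_+^\top D_+-D_-^\top D_-\|=2r|\gamma|\le4r^k.$$

Their norms tend to one as $r\to0$. Take $C_r=D_+/3$ and $C_r'=D_-/3$. ∎

### S3 Proof of Proposition 2

Genericity implies that $A$ is invertible and that $A$ and $B$ have no zero entries.

**Step 1: a limiting equation.** Suppose the proposition fails. Then there are sequences $\theta_l,\theta_l'$ as in its statement with

$$\epsilon_l=\|C_l'-C_l\|>0,\qquad\varrho(\theta_l,\theta_l')/\epsilon_l\to0.$$

Pass to a subsequence on which the supports $\Lambda$ of $S_l$ and $\Lambda'$ of $S_l'$ are constant, all parameters converge, and

$$\epsilon_l\to\epsilon\ge0,\qquad(C_l'-C_l)/\epsilon_l\to\Delta.$$

Denote the limits by $C,C',S,S',\Pi$, and those of $A_l',B_l'$ by $\bar A,\bar B$. Call a position *marked* if it belongs to $\Lambda\cup\Lambda'$. Each block has at most $2d$ marked positions.

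Lemma 1(a) gives

$$\|\Delta\|=1,\qquad\Delta^\top=-\Delta,\qquad C'=C+\epsilon\Delta,\qquad C'^\top\Delta=\Delta C.\tag{S2}$$

In particular, $\mathcal U=\operatorname{range}\Delta$ has even dimension at least two. Since $\Phi=G\Pi$,

$$(\Phi_l'-\Phi_l)/\epsilon_l\to Y:=-(W\otimes\Delta)\Pi.$$

Every column of every block $Y_{ij}$ lies in $\mathcal U$. By (S2),

$$(I-W\otimes C'^\top)Y+(W\otimes\Delta)(B\otimes A+S)=0.\tag{S3}$$

We claim that there are matrices $\dot A,\dot B,\dot S$, with $\dot S$ supported on marked positions, such that

$$Y=B\otimes\dot A+\dot B\otimes\tilde A+\dot S,\qquad\tilde A=A+\epsilon\dot A.\tag{S4}$$

If $\epsilon>0$, take $\dot A=(\bar A-A)/\epsilon$, $\dot B=(\bar B-B)/\epsilon$ and $\dot S=(S'-S)/\epsilon$.

If $\epsilon=0$, then at every unmarked position,

$$\frac1{\epsilon_l}\left(\log\left|\frac{(B_l')_{ij}}{B_{ij}}\right|+\log\left|\frac{(A_l')_{pb}}{A_{pb}}\right|\right)\longrightarrow\frac{(Y_{ij})_{pb}}{B_{ij}A_{pb}}.$$

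Arrays of the form $\beta_{ij}+\alpha_{pb}$ on the unmarked positions constitute a closed linear space, so the limit has this form. Take $\dot B_{ij}=\beta_{ij}B_{ij}$ and $\dot A_{pb}=\alpha_{pb}A_{pb}$. This proves (S4).

**Step 2: a dimension count.** Let $\mathbb F$ be the field generated by $\epsilon$ and the entries of $W,A,C,\Delta,\dot A$. Its transcendence degree over $\mathbb Q(W,A)$ is at most

$$1+2k^2+k(k-1)/2\le5k^2/2.$$

Let $\tau_j$ be the transcendence degree over $\mathbb F$ of the $j$-th column of $B$. By genericity,

$$\sum_j\tau_j\ge n^2-5k^2/2.\tag{S5}$$

Fix $j$ and $b$, and write $a=A_b$, $\dot a=\dot A_b$ and $\tilde a=\tilde A_b$. For $\xi,\zeta\in\mathbb R^n$, define

$$\mathcal T(\xi,\zeta)=(I-W\otimes C'^\top)(\xi\otimes\dot a+\zeta\otimes\tilde a)+W\xi\otimes\Delta a.$$

Let $s,s',\dot s\in\mathbb R^{kn}$ be the columns with index $(j,b)$ of $S,S',\dot S$. Equations (S3) and (S4) give

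$$\mathcal T(Be_j,\dot Be_j)=-(I-W\otimes C'^\top)\dot s-(W\otimes\Delta)s.\tag{S6}$$

*Claim.* Suppose the vector (S6) lies in a subspace $\mathcal E$ defined over $\mathbb F$, with $\dim\mathcal E<\tau_j-2$. Then $\Delta a=0$, the vector $\tilde a$ is a nonzero multiple of $a$, and $\dot a=\lambda\tilde a$ for some $\lambda$.

To prove this, let

$$X=\{\xi:\mathcal T(\xi,\zeta)\in\mathcal E\text{ for some }\zeta\},\qquad X_0=\{\xi:\mathcal T(\xi,\zeta)=0\text{ for some }\zeta\}.$$

The subspace $X$ is defined over $\mathbb F$ and contains $Be_j$, so $\dim X\ge\tau_j$. The map $\xi\mapsto\mathcal T(\xi,0)$, taken modulo $\mathcal T(0,\mathbb R^n)$, has kernel $X_0$ and sends $X$ into the image of $\mathcal E$. Thus $\dim X_0\ge\dim X-\dim\mathcal E>2$.

Now diagonalize $W$. For at least three distinct eigenvalues $w$,

$$(I-wC'^\top)\dot a+w\Delta a\ \in\ \mathbb R\,(I-wC'^\top)\tilde a.\tag{S7}$$

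If $\tilde a=0$, the left side vanishes identically in $w$. Then $\dot a=0$ and $a=\tilde a-\epsilon\dot a=0$, which is false. So $\tilde a\ne0$.

The exterior product of the two vectors in (S7) has degree at most two in $w$, and hence vanishes identically. Its constant term gives $\dot a=\lambda\tilde a$. Its linear term then gives $\Delta a\in\mathbb R\tilde a$. Since $a=(1-\epsilon\lambda)\tilde a\ne0$ and $a^\top\Delta a=0$, we obtain $\Delta a=0$. The claim follows.

**Step 3: most columns of $A$ lie in $\ker\Delta$.** By (S5) and $n\ge5k$, we can fix $j$ with $\tau_j\ge n-k/2$. Put $\kappa=2+k/2$. The conditions $d\le3$ and $k\ge4d+1$ give

$$(2d+1)\kappa\le k+1+7k/2<n.\tag{S8}$$

Let $\nu_b$ be the number of positions of $\Lambda$ in column $(j,b)$, plus the corresponding number for $\Lambda'$. Then $\sum_b\nu_b\le2dn$. Call $b$ *light* if $\nu_b<n-\kappa$, and *heavy* otherwise.

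For light $b$, the vector (S6) lies in a subspace over $\mathbb F$ of dimension at most $\nu_b$. When $\epsilon>0$, this holds because (S6) is a linear function of $(s,s')$ with coefficients in $\mathbb F$.

When $\epsilon=0$, we have $B\otimes A+S=\bar B\otimes\bar A+S'$. Since $\nu_b<n$, some block has no marked position in column $b$, so $\bar A_b$ is a multiple of $a$. In every block, column $b$ of $S-S'$ is therefore a multiple of $a$. It has at most $2d<k$ nonzero entries, so it is zero. Thus $s$ is supported on $\Lambda\cap\Lambda'$ and $\dot s$ on $\Lambda\cup\Lambda'$. Together they have $\nu_b$ free coordinates, as required.

The claim now applies to every light $b$. If $m$ is the number of heavy indices, invertibility of $A$ and (S8) give

$$2\le\operatorname{rank}\Delta\le m\le2d.$$

This is already a contradiction when $d=0$.

**Step 4: $Y$ is a Kronecker product.** The space $\mathcal U=(\ker\Delta)^\perp$ lies in the span of the $m$ heavy columns of $A^{-\top}$. The matrix formed by these columns has all its maximal minors nonzero. The same holds after one light column of $A$ is appended. Indeed, each minor is a rational function of $A$ over $\mathbb Q$ that is nonzero at a suitable permutation matrix. We obtain two facts:

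- A nonzero vector of $\mathcal U$ has at least $k-m+1$ nonzero entries.
- If $b$ is light, $u\in\mathcal U$ and $\mu\ne0$, then $u+\mu A_b$ has at least $k-m>2d$ nonzero entries.

Take a light $b$, with $\lambda$ as in the claim. For every block $(i,i')$, the vector

$$Y_{ii'}e_b-(\lambda B_{ii'}+\dot B_{ii'})\tilde A_b=\dot S_{ii'}e_b$$

has at most $2d$ nonzero entries. The second fact forces $\dot B=-\lambda B$. Hence

$$Y=B\otimes(\dot A-\lambda\tilde A)+\dot S.\tag{S9}$$

For each $b$, some block has at most $2d-m+1$ marked positions in column $b$. This is clear for light $b$. For heavy $b$ it follows from

$$\nu_b\le2dn-(m-1)(n-\kappa)<(2d-m+2)n.$$

Compare $Y_{ii'}e_b/B_{ii'}$ at that block with its value at any other block. The difference lies in $\mathcal U$. By (S9), it has at most $4d-m+1\le k-m$ nonzero entries, so it vanishes by the first fact. Thus $Y=B\otimes H$ for a matrix $H$ whose columns lie in $\mathcal U$.

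**Step 5: the two thresholds.** Put

$$N=\Delta A-C'^\top H,\qquad t_{ii'}=(W^{-1}B)_{ii'}/B_{ii'}.$$

Multiplying (S3) by $W^{-1}\otimes I$ gives, for every block,

$$t_{ii'}H+N=-\Delta S_{ii'}/B_{ii'}.\tag{S10}$$

Because $W_{ii}=0$, row $i$ of $W^{-1}$ is not a multiple of $e_i^\top$. As a rational function of $B$, the ratio $t_{ii'}$ therefore has its pole exactly along $B_{ii'}=0$. These $n^2$ functions are distinct, and by genericity so are their values.

Consider the $k+1$ subspaces $\{0\},\mathbb R\Delta e_1,\dots,\mathbb R\Delta e_k$. For each such subspace $V$ and each $b$, either $H_b$ and $N_b$ both lie in $V$, or $tH_b+N_b\in V$ for at most one $t$. Since $n^2>k(k+1)$, we can choose a block $(i,i')$ such that, for all these $V$ and all $b$,

$$t_{ii'}H_b+N_b\in V\quad\Longrightarrow\quad H_b,N_b\in V.\tag{S11}$$

If column $b$ of $S_{ii'}$ is zero, then (S10) and (S11) give $H_b=N_b=0$, and hence $\Delta A_b=0$. Therefore

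$$2\le\operatorname{rank}\Delta\le d.$$

This contradiction proves the proposition for $d\le1$.

It remains to treat $d\in\{2,3\}$ with $C_l\in\mathcal C_{\rm real}$. The rank of $\Delta$ is even, so it equals two. Proposition 1 and Lemma 1(a) give $\epsilon=0$, so $C'=C$.

By (S2), the matrix $C^\top\Delta=\Delta C$ is skew-symmetric with range in the plane $\mathcal U$. Such matrices form a line, so $C^\top\Delta=\rho\Delta$ for a real $\rho$. It follows that $\Delta A=N+\rho H$.

Let $V_b$ be the span of the vectors $\Delta e_p$ for which $(S_{ii'})_{pb}\ne0$. It is either $\mathcal U$ or one of the $k+1$ subspaces above. In the first case $\Delta A_b\in V_b$ trivially. In the second, the same conclusion follows from (S10) and (S11).

There is thus a matrix $E$, with at most three nonzero entries, such that $\Delta(A+E)=0$. Hence $A+E$ has rank at most $k-2$. Matrices of rank at most $k-2$ form a variety over $\mathbb Q$ of dimension $k^2-4$. The entries of $A$ then have transcendence degree at most $(k^2-4)+3<k^2$, contradicting genericity. ∎

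### S4 Proofs of the theorems

#### S4.1 Proof of Theorem 1

Proposition 1, Lemma 1(a) and (c), and Jensen's inequality give

$$\mathbb E_\theta\|\hat C_d-C\|\le K\{\mathbb E_\theta\,\varrho(\theta,\hat\theta_d)\}^{1/k}\le KT^{-1/(2k)}.$$

Part (ii) follows from Proposition 2 and Lemma 1(c). ∎

#### S4.2 Proof of Theorem 2

Set $\sigma^2=1$. To simplify notation, suppose that $A_1,A_2$ are the two shortest columns of $A$. Then

$$\|(A_1,A_2)\|\le\sqrt{2/k}\,\|A\|_F.$$

Let $Q$ be a $k\times2$ matrix with orthonormal columns orthogonal to $A_3,\dots,A_k$, and let $\mathcal U$ be its range.

**Part (i).** Discard the null set on which $A$ is singular or has two columns of equal length. Let $p$ be the first index maximizing $\|Q^\top e_p\|$. Let $u$ be the unit vector along $QQ^\top e_p$, and complete it to an orthonormal basis $u,v$ of $\mathcal U$. Then $u_p\ge\sqrt{2/k}$ and $v_p=0$. Define

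$$C=\tfrac13(uv^\top-vu^\top),\qquad E_0=-\frac{e_pu^\top A}{u_p},\qquad E_1=\frac{3e_pv^\top A}{u_p},$$

$$P=(I-vv^\top)A+E_0,\qquad A'=(I-2vv^\top)A.$$

Both $E_0$ and $E_1$ are supported on the positions $(p,1)$ and $(p,2)$. We have $u^\top P=v^\top P=0$, so $CP=0$. Also $CE_1=-vv^\top A$. With

$$\Pi=B\otimes P+W^{-1}B\otimes E_1,\qquad S=B\otimes E_0+W^{-1}B\otimes E_1,$$

direct multiplication gives

$$(I-W\otimes C)\Pi=B\otimes A+S,\qquad(I+W\otimes C)\Pi=B\otimes A'+S.$$

Further, $\|P\|\le2\|A\|_F$, $\|E_1\|\le3\|A\|_F$ and $\|B\|\le\|W^{-1}B\|$. Hence $\|\Pi\|\le5/12$.

The parameters $(A,B,S,C,1)$ and $(A',B,S,-C,1)$ therefore belong to $\Theta_2$. They have the same $\Pi$ and, by (2), the same $\Omega$, so their laws coincide. Their network effects are at distance $2/3$, and the risk bound follows from the triangle inequality.

The map $A\mapsto A'$ preserves all column lengths and fixes $A_3,\dots,A_k$. It reflects the other two columns in a hyperplane determined by those fixed columns. It is therefore a measure-preserving involution. It preserves singular values because $I-2vv^\top$ is orthogonal.

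**Part (ii).** Choose two rows of $Q$ whose submatrix $Q_0$ has the largest absolute determinant. By Cramer's rule, the entries of $QQ_0^{-1}$ are at most one in absolute value. Hence $\|Q_0^{-1}\|\le\sqrt{2k}$.

Let $E$ equal $-Q_0^{-\top}Q^\top(A_1,A_2)$ in these two rows and the first two columns, and zero elsewhere. Then

$$Q^\top(A+E)=0,\qquad\|E\|\le2\|A\|_F.$$

Put $S=B\otimes E$, so that $\Phi=B\otimes(A+E)$. Take $C_r,C_r'$ from Lemma 2 for the plane $\mathcal U$. For either choice, $\|\Pi\|\le6\|A\|_F\|B\|\le1/2$. We obtain two parameters in $\Theta_4$ that differ only in their network effects.

By (2), $\|\Omega'-\Omega\|\le Kr^k$. Moreover,

$$\Omega'\Pi'-\Omega\Pi=(G'-G)^\top\Phi=-W^\top B\otimes(C_r'-C_r)^\top(A+E)=0.$$

Thus $\varrho\le Kr^k$. Choose $r=c_0T^{-1/(2k)}$ with $c_0$ small. Lemma 1(b) and Pinsker's inequality bound the total variation distance by $1/2$. By Le Cam's two-point argument, the two risks sum to at least $\|C_r'-C_r\|/2=r/3$.

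For Remark 2, asymmetry adds only the term $-(W-W^\top)\otimes(C_r'-C_r)$ to $\Omega'-\Omega$, with $W^\top W$ replacing $W^2$. Then $\varrho\le K(r^k+\eta r)$, and the same argument applies. ∎

#### S4.3 Proof of Theorem 3

Let $K_0$ be the constant in Theorem 1(i). Take $C_r,C_r'$ from Lemma 2 with $r=6K_0T^{-1/(2k)}$, and let $\theta=(A,B,0,C_r,1)\in\Theta_0$. Let $\theta'\in\Theta_{k^2}$ have network effect $C_r'$ and the same $\Pi$ and $\sigma^2$ as $\theta$.

By Theorem 1(i) and Markov's inequality, the event

$$\mathcal F=\{\|\hat C_{k^2}-C_r'\|\le r/3\}$$

has $P_{\theta'}$-probability at least $1/2$. The data-processing inequality and Lemma 1(b) give

$$\tfrac12\log\frac1{P_\theta(\mathcal F)}-\log2\le\mathrm{KL}(P_{\theta'}\|P_\theta)\le KTr^{2k}\le K.$$

Hence $P_\theta(\mathcal F)\ge c$. On $\mathcal F$ we have $\|\hat C_{k^2}-C_r\|\ge r/3$, which proves the theorem. ∎

#### S4.4 Proof of Corollary 1

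Theorem 1 gives attainability. The lower bounds of Theorem 2 hold on sets of positive measure. In part (i) of that theorem, a risk tending to zero for almost every $(A,B)$ would do so at both $(A,B)$ and $(A',B)$ for almost every pair, which is impossible.

Finally, no rate faster than $T^{-1/2}$ is attainable. For $\|A\|\|B\|\le1/4$ and $S=0$, apply Lemma 1(b) and the two-point argument to $C=0$ and $C'=cT^{-1/2}I$. ∎
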